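# Image manifolds which are isometric to a prescribed Riemannian manifold

Claude

*Autonomous unpublished manuscript*

## Abstract

A family of black-and-white images with smoothly moving edges is a subset of $L^2$ in which paths have infinite length. Donoho and Grimes obtained a finite metric by blurring the images and renormalizing. A second metric needs no blurring: paths have finite quadratic variation, equal to the volume swept by the edges. We call it the *sharp metric*, and we determine which compact Riemannian manifolds arise from it.

A compact connected Riemannian manifold of dimension $d\ge2$ is isometric, in the sharp metric, to a manifold of $m$-dimensional images if and only if $m\ge d$ when it has a boundary, and $m\ge d+1$ when it is closed. Thus every surface with boundary is a manifold of planar images, and no closed surface is. The objects can be taken convex, and the renormalized metric of the same family can be prescribed independently, up to a constant factor.

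**Keywords:** Manifolds of Articulated Images; Isometry; Symmetric Difference; Crofton Formula; Nash–Moser Theorem.

## 1 Introduction

As an object moves or deforms, its images trace out a manifold in $L^2$. Procedures such as Isomap [1] try to recover the parameters of the motion from distances along this manifold. When the images have edges, these distances are infinite [2, 3].

Donoho and Grimes [2] resolved the difficulty by blurring, measuring length, and rescaling as the blur is removed. Their *renormalized metric* integrates the squared normal speed of the edge; it is also the $H^0$ metric on shapes studied by Michor and Mumford [4]. They found many families of planar images for which it is Euclidean, including horizons with any number of parameters.

One can also leave the images as they are. The squared $L^2$ distance between two black-and-white images is the volume of the region where they differ. A path of images therefore has finite quadratic variation, and this defines a notion of length which involves no smoothing kernel. The resulting *sharp metric* is a Finsler metric. For a translating disk it is Euclidean, and proportional to the renormalized metric.

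> **Question:** Which Riemannian manifolds are isometric to image manifolds in the sharp metric? How does the sharp geometry of a family constrain its renormalized geometry?

### 1.1 Prescribing the Geometry

Sharp length counts how often pixels change color along a path. Each pixel changes color across a hypersurface in parameter space. So we are asking for a Crofton formula whose hypersurfaces are indexed by the points of the image domain $\mathbb R^m$.

Crofton formulas with only $d$ parameters are known on special $d$-manifolds. Examples are Blaschke's formula for simple surfaces (see [5]) and the formulas for projective Finsler spaces [6]. Bochi [7] studies the intrinsic symmetric-difference geometry of ellipses. Mathis and Stecconi [8] compute the Finsler metric generated by a given random hypersurface; our problem is an inverse to theirs.

For a general metric, the only construction we know of translates a round ball along a Nash embedding [9]. For generic metrics this requires $m\ge d(d+1)/2$, however Nash's theorem is improved [10]. For surfaces, recent preprints obtain isometric immersions in $\mathbb R^4$ and show that $\mathbb R^3$ can fail even locally [11, 12]. This construction also forces the two image metrics to be proportional.

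### 1.2 Results

Let $\Theta$ be a compact connected manifold of dimension $d\ge2$, and put

$$m_*(\Theta)=\begin{cases}d&\text{if }\partial\Theta\neq\emptyset,\\ d+1&\text{if }\partial\Theta=\emptyset.\end{cases}$$

We prove the following.

- If $m\ge m_*(\Theta)$, every Riemannian metric on $\Theta$ is the sharp metric of a family of smooth convex bodies in $\mathbb R^m$.
- The renormalized metric of that family can be any other Riemannian metric, up to a constant factor.
- If $m<m_*(\Theta)$, no family of smooth objects in $\mathbb R^m$, convex or not, has a Riemannian sharp metric.

So the optimal dimension is linear in $d$ and does not depend on the metric.

The existence proof follows Nash's plan [9] of approximating and then correcting, and it adapts his device for making the linearized equation algebraic. Here the quantity to be prescribed at each point is a whole norm. A further difficulty is that the building blocks must be singular somewhere, since the result is false on closed $m$-manifolds. We push their singularities beyond the boundary.

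Section 2 defines the two metrics. Section 3 states the classification and constructs the families, using two propositions proved in the appendices. Section 4 proves the lower bounds. Throughout, smooth means $C^\infty$.

## 2 Two Metrics on an Image Manifold

### 2.1 Articulation Families

**Definition 2.1** *An **articulation family** in $\mathbb R^m$ is a family of sets $B_\theta=\{x:f(\theta,x)\le0\}$, $\theta\in\Theta$, where $f$ is smooth on $\Theta\times\mathbb R^m$, the set $\{f\le0\}$ is compact, and $\nabla_xf\ne0$ on $Z=\{f=0\}$. Its images are $I_\theta=1_{B_\theta}$.*

The objects may have several components. For $b\in\partial B_\theta$, define the covector $\xi(\theta,b)=-d_\theta f/|\nabla_xf|$. When $\theta$ moves with velocity $w$, the edge at $b$ has outward normal speed $\xi\cdot w$.

**Definition 2.2** *The **sharp metric** $F$ and the **renormalized metric** $g$ of the family are*

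$$F(\theta,w)=\int_{\partial B_\theta}|\xi\cdot w|\,db,\qquad g(\theta,w)=\int_{\partial B_\theta}(\xi\cdot w)^2\,db.\tag{2.1}$$

We write Riemannian metrics as quadratic forms, and call $F$ Riemannian if $F^2$ is a Riemannian metric. For $m=2$, $g$ is the metric of [2, Theorem 3.2], where lengths are defined up to a constant depending on a choice of landmarks.

The meaning of $F$ comes from a standard computation. Let $\vartheta$ be a smooth path. In tubular coordinates, $\partial B_{\vartheta(t+s)}$ is a graph over $\partial B_{\vartheta(t)}$ of height $s\,\xi\cdot\dot\vartheta+O(s^2)$. Hence

$$\|I_{\vartheta(t+s)}-I_{\vartheta(t)}\|_{L^2}^2=|s|\,F(\vartheta,\dot\vartheta)+O(s^2).$$

Thus $\int F(\vartheta,\dot\vartheta)\,dt$ is the quadratic variation of the path in $L^2$. It is also the length of the path in the symmetric-difference distance.

### 2.2 Zonoidal Metrics

On the unit sphere $S$ of a Euclidean space of dimension at least two, the cosine and Funk transforms are

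$$\mathcal C\rho(w)=\int_S|\omega\cdot w|\,\rho(\omega)\,d\omega,\qquad \mathcal R\rho(w)=\int_{S\cap w^\perp}\rho .$$

On the circle, the second integral is a sum over two points. Both transforms multiply spherical harmonics of even degree $l$ by nonzero numbers whose absolute values lie between constant multiples of fixed powers of $1+l$ [13, §3.4]. We use two consequences.

- **(T1)** A finite even measure is determined by its cosine transform.
- **(T2)** Both transforms are bijections of the smooth even functions. They and their inverses lose at most a fixed number of derivatives, and preserve smooth dependence on parameters.

**Definition 2.3** *A **zonoidal metric** is a function*

$$F(\theta,w)=\int_{S_\theta}|\omega\cdot w|\,\rho(\theta,\omega)\,d\omega,$$

*where $S_\theta$ is the unit cosphere of an auxiliary Riemannian metric and $\rho$ is smooth, even in $\omega$, and strictly positive.*

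Radial projection shows that the class does not depend on the auxiliary metric. Taking $\rho$ constant shows that it contains every Riemannian norm.

### 2.3 Simple Examples

- *A moving ball.* If $B_\theta$ is the unit ball centered at $\Phi(\theta)$, then $F$ and $\sqrt g$ are both multiples of $|D\Phi\,w|$.
- *A translating oval.* If $B_\theta=B_0+\theta$ with $B_0\subset\mathbb R^2$ convex, then $F$ is $2|w|$ times the width of $B_0$ perpendicular to $w$. For a 4-fold symmetric oval, $g$ is always Euclidean [2, Theorem 4.1], but $F$ is Euclidean only for the disk.
- *Ellipses.* On centered ellipses of area $\pi$, the sharp metric is invariant under $SL(2,\mathbb R)$. It is therefore a multiple of the hyperbolic metric; compare [7].

## 3 Realizing a Prescribed Geometry

**Theorem 3.1** *Let $\Theta$ be a compact connected manifold of dimension $d\ge2$, with Riemannian metrics $g_1$ and $g_2$. There is an articulation family in $\mathbb R^m$ with $F=\sqrt{g_1}$ if and only if $m\ge m_*(\Theta)$. In that case the family can be chosen so that:*

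1. *the $B_\theta$ are distinct convex bodies of equal volume, with positively curved boundaries;*
2. *$g=c\,g_2$ for some constant $c>0$.*

For example, let $\Theta$ be a disk, $g_2$ its Euclidean metric, and $g_1$ the metric of a hyperbolic disk of any radius. We obtain planar ovals which satisfy the isometry criterion of [2] exactly, while their sharp geometry is hyperbolic.

**Corollary 3.1** *Every compact connected Riemannian $d$-manifold with nonempty boundary, $d\ge2$, has a Crofton formula with $d$ parameters. That is, there are sets $\Sigma_x=\{\theta:f(\theta,x)=0\}$, with $f$ smooth and almost every $\Sigma_x$ a smooth hypersurface or empty, such that every smooth path $\vartheta$ has length*

$$\int_{\mathbb R^d}\#\{t:\vartheta(t)\in\Sigma_x\}\,dx .$$

**Proof.** Take $m=d$ in Theorem 3.1. The projection of $\{(t,b):b\in\partial B_{\vartheta(t)}\}$ to $\mathbb R^d$ pulls volume back to $|\xi\cdot\dot\vartheta|\,db\,dt$, so the area formula gives the identity. Smoothness of almost every $\Sigma_x$ follows from Sard's theorem. □

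Necessity in Theorem 3.1 is proved in Section 4. Sufficiency follows from a more general statement.

**Theorem 3.2** *Let $N$ be a closed connected manifold of dimension $m\ge2$, with a zonoidal metric $F^*$ and a Riemannian metric $g^*$. Let $K\ne N$ be a compact subset. There is an articulation family $(B_\theta)_{\theta\in N}$ in $\mathbb R^m$, consisting of positively curved convex bodies of equal volume, which is injective on $K$ and satisfies $F=F^*$ and $g=cg^*$ over $K$, for some $c>0$.*

To deduce sufficiency, let $\hat\Theta$ be the double of $\Theta$ if there is a boundary, and $\Theta$ itself otherwise. Let $N$ be the product of $\hat\Theta$ with a torus of dimension $m-d$, and let $K=\Theta\times\{0\}$. The condition $m\ge m_*(\Theta)$ gives $K\neq N$. Extend $g_1$ and $g_2$ to $N$, apply Theorem 3.2, and restrict the family to $K$.

For the rest of this section and in the appendices, fix an open set $V\supset K$ with $\overline V\ne N$. The $C^j$ norm of a homogeneous function on $TN$ means that of its restriction to the unit sphere bundle.

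### 3.1 Horizons

We use the horizon model of [2, §6.1], allowing nonlinear dependence on $\theta$.

**Definition 3.1** *A **horizon** is a function $\psi\in C_c^\infty(N\times\mathbb R^{m-1})$. Its **base** is the projection of its support to $\mathbb R^{m-1}$. Its **moments** are*

$$P_p[\psi](\theta,w)=\int|d_\theta\psi(\theta,y)\cdot w|^p\,dy,\qquad p=1,2.$$

*It is **regular** if $P_1[\psi]$ is smooth on the nonzero tangent vectors over $V$.*

The second moment is always smooth. Three operations preserve regularity.

- *Juxtaposition.* Translate several horizons in $y$ until their bases are disjoint, and add them. The moments add.
- *Rescaling.* The horizon $a\psi(\theta,y/b)$ has moments $ab^{m-1}P_1$ and $a^2b^{m-1}P_2$. So the two moments can be multiplied by any two positive constants.
- *Pullback.* If $\Phi$ is a diffeomorphism with compact support in $V$, then $\psi(\Phi(\theta),y)$ has moments $\Phi^*P_p$.

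### 3.2 From a Horizon to a Convex Body

Let $e=(\varepsilon,\delta)$ with $\varepsilon,\delta>0$, and suppose the base of $\psi$ lies in $\{|y|<1/\delta\}$. Shear an ellipsoid vertically:

$$B_\theta=\{(y,z)\in\mathbb R^{m-1}\times\mathbb R:\ \delta^2|y|^2+(z-\varepsilon\psi(\theta,y))^2\le1\}.\tag{3.1}$$

This is an articulation family of constant volume. Its boundary consists of the two graphs $z=\varepsilon\psi\pm\sqrt{1-\delta^2|y|^2}$. Evaluating (2.1) on them gives

$$F=2\varepsilon P_1[\psi],\qquad g=2\varepsilon^2G_e[\psi],\tag{3.2}$$

where

$$G_e[\psi](\theta,w)=\int(d_\theta\psi\cdot w)^2\,W_e(y,\nabla_y\psi)\,dy,$$

$$W_e(y,v)=\frac12\sum_\pm\Big(1+\big|\varepsilon v\pm\nabla\sqrt{1-\delta^2|y|^2}\big|^2\Big)^{-1/2}.$$

These last two formulas make sense for every $e\in\mathbb R^2$ near $0$, and $W_0=1$. Hence $G_e[\psi]\to P_2[\psi]$ in $C^\infty$ as $e\to0$. Like the moments, $G_e$ is additive over disjoint bases.

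### 3.3 Correction and Approximation

**Proposition 3.1** *Each $q\in V$ is the center of a closed coordinate ball $D\subset V$ for which there is a regular horizon $\sigma$, called a **seed**, such that:*

1. *$P_1[\sigma](\theta,w)>0$ for $\theta\in D$ and $w\neq0$.*
2. *Let $r_1$ be even, 1-homogeneous in $w$, and smooth for $w\ne0$. Let $r_2$ be a smooth quadratic form, and suppose both vanish outside $D$. If $(r_1,r_2,e)$ lies in a sufficiently small $C^\infty$ neighborhood of zero, there is a horizon $\sigma'$ with*
$$P_1[\sigma']=P_1[\sigma]+r_1,\qquad G_e[\sigma']=G_e[\sigma]+r_2.$$
*Its base lies in that of $\sigma$, and $\|\sigma'-\sigma\|_{C^2}\le1$.*

*Every translate of $\sigma$ in $y$ has these properties with the same $D$.*

**Proposition 3.2** *Let $K'\subset V$ be compact. Let $T_1$ be a zonoidal metric and $T_2$ a Riemannian metric, both defined near $K'$. For every $j$, there are regular horizons whose moments $(P_1,P_2)$ are arbitrarily close to $(T_1,T_2)$ in $C^j$ over $K'$.*

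The proofs are in Appendices A and B.

### 3.4 Proof of Theorem 3.2

*Separating points.* By property 1, a seed at $q$ has $m$ values $y$ for which the functions $\sigma(\cdot,y)$ have independent differentials at $q$. So $\theta\mapsto\sigma(\theta,\cdot)$ is injective near $q$.

Suppose $q'\ne q$ and $\sigma(q',\cdot)=\sigma(q,\cdot)$. Pull $\sigma$ back by a diffeomorphism, supported in $V$, which fixes $q'$ and moves $q$ slightly. The result separates $q$ from $q'$. Thus every point of $K\times K$ has a neighborhood whose off-diagonal pairs are separated by a single regular horizon. By compactness, finitely many regular horizons separate all points of $K$.

*Approximating.* Choose seeds $\sigma_1,\dots,\sigma_k$ whose balls $D_l$ have interiors covering $K$, and put $K'=\bigcup D_l$. Choose $\pi_l\in C_c^\infty(\operatorname{int}D_l)$ with $\sum\pi_l=1$ on $K$. Juxtapose the seeds and the separating horizons to form $\Psi_0$. Their positions are now fixed.

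There are $j$ and $\eta>0$ such that Proposition 3.1 applies to $\sigma_l$ and $(\pi_lr_1,\pi_lr_2,e)$, for every $l$, whenever $|e|<\eta$ and $r_1,r_2$ have $C^j$ norm less than $\eta$ over $K'$.

By (T2), $P_1[\Psi_0]$ is the cosine transform of a smooth even function over $V$. So for a large constant $\Lambda$, the function $\Lambda F^*-P_1[\Psi_0]$ is a zonoidal metric near $K'$, and $\Lambda g^*-P_2[\Psi_0]$ is positive definite. Approximate this pair within $\eta/2$ in $C^j$ by Proposition 3.2. Place the resulting horizon beside $\Psi_0$, and call the sum $\Psi$.

*Correcting.* For all sufficiently small $e$, the errors

$$r_1=\Lambda F^*-P_1[\Psi],\qquad r_2=\Lambda g^*-G_e[\Psi]$$

have $C^j$ norm less than $\eta$ over $K'$. Replace each $\sigma_l$ by the horizon which Proposition 3.1 supplies for $(\pi_lr_1,\pi_lr_2,e)$. The bases remain disjoint, so the new horizon $\Psi_e$ satisfies

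$$P_1[\Psi_e]=\Lambda F^*,\qquad G_e[\Psi_e]=\Lambda g^*\qquad\text{over }K.$$

The separating horizons are unchanged, and $\|\Psi_e\|_{C^2}$ is bounded independently of $e$.

*Convexity and scale.* Use $\Psi_e$ in (3.1). Fix a small $\delta>0$, and then take $\varepsilon>0$ small. The bodies lie in the slab $|z|\le2$, where the Hessian of the defining function is $\operatorname{diag}(2\delta^2,\dots,2\delta^2,2)+O(\varepsilon)$. So they are convex and positively curved.

Dilating $\mathbb R^m$ by $t$ multiplies $F$ by $t^m$ and $g$ by $t^{m+1}$. By (3.2), the choice $t^m=(2\varepsilon\Lambda)^{-1}$ completes the proof. □

## 4 Failures

Suppose an articulation family has a zonoidal sharp metric, with density $\rho$. Work in coordinates on $\Theta$. On the part of $\partial B_\theta$ where $\xi\ne0$, define

$$\Gamma_\theta=\xi/|\xi|\in S^{d-1},$$

and let $\mu_\theta$ be the image under $\Gamma_\theta$ of the measure $|\xi|\,db$. By (2.1), $F(\theta,\cdot)$ is the cosine transform of $\mu_\theta$. By (T1), the even part of $\mu_\theta$ is $\rho\,d\omega$. Hence

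$$\mu_\theta\neq0,\qquad \mu_\theta\le2\rho\,d\omega.\tag{4.1}$$

### 4.1 Too Many Parameters

The first obstruction is an immediate consequence of this classical uniqueness property.

**Theorem 4.1** *If $m<d$, the sharp metric is not zonoidal, and in particular not Riemannian.*

**Proof.** The measure $\mu_\theta$ is carried by a smooth image of an $(m-1)$-manifold. This is a null set in $S^{d-1}$, contradicting (4.1). □

### 4.2 No Boundary

**Theorem 4.2** *If $m=d\ge2$ and $\Theta$ is closed and connected, the sharp metric is not zonoidal, and in particular not Riemannian.*

**Proof.** Suppose it is zonoidal. We show that the edge passes through each point of the region it sweeps with every possible normal, and then examine an extreme point of that region.

*Step 1: nondegeneracy.* Let $A\subset\partial B_\theta$ be a small closed ball on which $\xi\ne0$. By (4.1) and the area formula,

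$$\int_A|\xi|\,db\le\mu_\theta(\Gamma_\theta A)\le C\int_A|\det D\Gamma_\theta|\,db .$$

Shrinking $A$ shows that $D\Gamma_\theta$ is invertible wherever $\xi\ne0$.

Write $f_\theta,f_x,f_{\theta x}$ for partial derivatives. The kernel of $D\Gamma_\theta$ consists of those $v\in\ker f_x$ for which $f_{\theta x}v$ is a multiple of $f_\theta$. So on $Z^*=Z\cap\{f_\theta\ne0\}$, the pairing $w^Tf_{\theta x}v$ between the $(d-1)$-dimensional spaces $\ker f_\theta$ and $\ker f_x$ is nondegenerate.

This is the condition of nonvanishing rotational curvature [14, Chapter XI], and it is symmetric in $\theta$ and $x$. Therefore the normal map

$$n_x:\Sigma_x=\{\theta:f(\theta,x)=0\}\to S^{d-1},\qquad n_x(\theta)=f_x/|f_x|,$$

is a local diffeomorphism wherever $f_\theta\ne0$.

*Step 2: every normal occurs.* The projection $Z\to\mathbb R^d$ is a submersion exactly on $Z^*$. The image $\Omega$ of $Z^*$ is therefore open. It is also bounded, and it is nonempty by (4.1).

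Let $x\in\Omega$ be a regular value of the projection. Since $\Theta$ is closed, $\Sigma_x$ is a nonempty closed manifold. By Step 1, the image of $n_x$ is open and compact, so it is all of $S^{d-1}$. Regular values are dense by Sard's theorem, and $Z$ is compact. We conclude:

> For every $x\in\overline\Omega$ and every unit vector $n$, some $\partial B_\theta$ passes through $x$ with normal $n$.

*Step 3: an extreme point.* Let $x^0\in\overline\Omega$ maximize the first coordinate, and put $H=\{x:x_1>x_1^0\}$. Over $H$ we have $f_\theta=0$ on $Z$. So when $Z$ is written locally as a graph, by solving for one coordinate of $x$, the graphing function does not depend on $\theta$. For $x\in H$, the set $\Sigma_x$ is thus both open and closed in $\Theta$. It follows that $Y=\partial B_\theta\cap H$ is independent of $\theta$.

Now let $\partial B_\theta$ pass through $x^0$ with a normal $n$ not parallel to the first axis. Then $x^0\in\overline Y$, and the tangent planes of $Y$ converge to $n^\perp$ at $x^0$. So $Y$ determines $n$ up to sign. As $d\ge2$, this contradicts Step 2. □

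Theorems 4.1 and 4.2 complete the proof of Theorem 3.1. Step 3 depends on the image domain being $\mathbb R^d$: with periodic images, a small translating disk does realize a flat torus.

## 5 Conclusion

Among compact connected Riemannian manifolds of dimension at least two, the sharp image manifolds in the plane are exactly the surfaces with boundary. In three dimensions, one gains the closed surfaces and the three-manifolds with boundary. Whenever a realization exists, the two metrics can be prescribed independently up to scale, even among convex objects. Flatness of the renormalized metric therefore places no restriction on which Riemannian geometry the unblurred images carry.

The construction is not quantitative. It gives no bound on the complexity of the edges needed for a given metric.

## A Proof of Proposition 3.1

**Notation.** Identify a neighborhood of $q$ in $V$ with $\mathbb R^m$, with $q=0$, and let $S=S^{m-1}$. Let $Q^0=0$, and let $Q^1,\dots,Q^n$ be a basis of the symmetric $m\times m$ matrices, each of operator norm at most 1. The index $i$ runs over the $2(n+1)$ pairs

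$$(a_i,Q_i)\in\{1,2\}\times\{Q^0,\dots,Q^n\}.$$

For $u\in S$, put

$$\phi_i(\theta,u)=\tfrac1{32}+u\cdot\theta+\tfrac12\theta^TQ_i\theta .$$

Cover $S$ by finitely many caps $U_j=\{u:|u-u_j|<1/4\}$, with a subordinate partition of unity $\chi_j$. Choose volume-preserving charts $\kappa_{ij}:U_j\to\mathbb R^{m-1}$ with pairwise disjoint images.

**Lemma A.1** *There is a regular horizon $\sigma$ with base $\bigcup_{i,j}\kappa_{ij}(\operatorname{supp}\chi_j)$ such that, for $\theta$ near $0$,*

$$\sigma(\theta,\kappa_{ij}(u))=\chi_j(u)\,a_i\phi_i(\theta,u).\tag{A.1}$$

**Proof.** Let $\beta$ be smooth and nondecreasing, with $\beta(t)=0$ for $t\le0$ and $\beta(t)=t$ for $t\ge1/64$. Let $\zeta$ be a smooth cutoff equal to 1 for $|\theta|\le1/4$ and to 0 for $|\theta|\ge1/2$. Define a horizon, extended by zero, by

$$\sigma_{ij}(\theta,\kappa_{ij}(u))=a_i\,\chi_j(u)\,\zeta(\theta)\,\beta(\phi_i(\theta,u)).$$

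For $|\theta|<1/4$, its first moment is

$$a_i\int_S\chi_j\,\beta'(\phi_i)\,|(u+Q_i\theta)\cdot w|\,du .$$

Here $u\mapsto(u+Q_i\theta)/|u+Q_i\theta|$ is a diffeomorphism of $S$. So the moment is the cosine transform of a smooth function, and is smooth.

Next suppose $1/8<|\theta|<1$ and $|\theta/|\theta|+u_j|<1/4$. For $u\in U_j$ we have $u\cdot\theta<-\frac78|\theta|$, and hence $\phi_i<\frac1{32}-\frac38|\theta|<0$. So $\sigma_{ij}$ vanishes for these $\theta$. Altogether, $P_1[\sigma_{ij}]$ is smooth away from the compact set

$$C_j=\{\theta:\ 1/4\le|\theta|\le1/2,\ \ |\theta/|\theta|+u_j|\ge1/4\}.$$

This set lies in $\mathbb R^m\setminus\{-tu_j:t\ge0\}$, which omits $q$ and is diffeomorphic to $\mathbb R^m$. So diffeomorphisms with compact support in $N\setminus\{q\}$ can squeeze $C_j$ into any neighborhood of a fixed point of this open set. Since $N\setminus\{q\}$ is connected, another such diffeomorphism moves that point outside $\overline V$.

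Composing, we obtain a diffeomorphism $\Phi_j$ of $N$, equal to the identity near $q$, with $\Phi_j(C_j)\cap\overline V=\emptyset$. Take $\sigma(\theta,y)=\sum_{i,j}\sigma_{ij}(\Phi_j^{-1}\theta,y)$. □

Let $D$ be a small closed ball about $0$, with (A.1) valid on a neighborhood of it. Let $\mathcal X$ be the space of tuples $\varphi=(\varphi_i)$ of smooth functions on $D\times S$ which vanish to infinite order on $\partial D\times S$. Define $\sigma_\varphi$ by adding $\chi_j\varphi_i$ to (A.1) over $D$, and write

$$\psi_i=a_i\phi_i+\varphi_i,\qquad \xi_i=\nabla_\theta\psi_i,\qquad H_i=\nabla_\theta^2\psi_i .$$

Over $D$ we have

$$P_1[\sigma_\varphi]=\sum_i\int_S|\xi_i\cdot w|\,du,\qquad G_e[\sigma_\varphi]=\sum_i\int_SL_i\,(\xi_i\cdot w)^2\,du,\tag{A.2}$$

where

$$L_i=\sum_j\chi_j^2\,W_e\big(y,\nabla_y(\chi_j\psi_i)\big)\Big|_{y=\kappa_{ij}(u)}.$$

Thus $L_i$ is a smooth function of $(e,u,\psi_i,\nabla_u\psi_i)$. At $e=0$ it equals $\lambda(u)=\sum_j\chi_j(u)^2>0$. Property 1 of the proposition follows from (A.2).

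If $D$ is small and $\varphi$ is small in $C^2$, then $\Gamma_i=\xi_i/|\xi_i|$ is a diffeomorphism of $S$ for each $\theta\in D$. Let $J_i>0$ be its Jacobian. We parametrize variations $h=(h_i)\in\mathcal X$ of $\varphi$ by

$$h_i(\theta,u)=J_i(\theta,u)\,\mu_i(\theta,\Gamma_i(\theta,u)),\tag{A.3}$$

so that $h_i\,du=\mu_i\,d\omega$ under $\omega=\Gamma_i(u)$. Whenever a coefficient indexed by $i$ appears as a function of $\omega$, it is evaluated at $u=\Gamma_i^{-1}(\omega)$. We write $\partial_w=w\cdot\nabla_\theta$.

**Lemma A.2** *For $|w|=1$, the variations of the two quantities in (A.2) are*

$$\dot P_1=\partial_w\int_S\operatorname{sgn}(\omega\cdot w)\sum_i\mu_i\,d\omega-2\int_{S\cap w^\perp}\sum_i\mu_i\frac{w^TH_iw}{|\xi_i|},$$

$$\dot G_e=2\,\partial_w\int_S(\omega\cdot w)\sum_i\mu_iL_i|\xi_i|\,d\omega-\int_S\sum_i\mu_i\,w^TE_iw\,d\omega .$$

*Here $E_i$ is a symmetric matrix depending smoothly on $e$ and the 2-jet of $\psi_i$, and $E_i=2\lambda H_i$ when $e=0$.*

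**Proof.** The set $\{u:\xi_i\cdot w=0\}$ is null, so $\dot P_1=\sum_i\int\operatorname{sgn}(\xi_i\cdot w)\,\partial_wh_i\,du$. Put $s_k(t)=\tanh(kt)$. The product rule and (A.3) give

$$\int s_k(\xi_i\cdot w)\,\partial_wh_i\,du=\partial_w\int s_k(|\xi_i|\,\omega\cdot w)\,\mu_i\,d\omega-\int s_k'(|\xi_i|\,\omega\cdot w)\,w^TH_iw\,\mu_i\,d\omega .$$

As $k\to\infty$, all three integrals converge uniformly in $\theta$, so the limit commutes with $\partial_w$. The function $|\xi_i|\,\omega\cdot w$ vanishes exactly on $S\cap w^\perp$, where its gradient has length $|\xi_i|$. The last integral therefore tends to $2\int_{S\cap w^\perp}\mu_i\,w^TH_iw/|\xi_i|$. This proves the first formula.

For the second, write the variation of $L_i$ as $\alpha_ih_i+b_i\cdot\nabla_uh_i$. Both $\alpha_i$ and $b_i$ vanish at $e=0$. The product rule in $\theta$ and integration by parts in $u$ give the formula, with

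$$w^TE_iw=2\,\partial_w(L_i\,\xi_i\cdot w)-\alpha_i(\xi_i\cdot w)^2+\operatorname{div}_u\big((\xi_i\cdot w)^2b_i\big).\qquad\square$$

As in [9], we impose extra equations which remove the differentiated terms.

**Lemma A.3** *If $D$, $\|\varphi\|_{C^2}$ and $|e|$ are small, then at every $(\theta,\omega)\in D\times S$ the linear system*

$$\begin{aligned}\sum_i\mu_i&=0,&\qquad\sum_i\mu_i\frac{H_i}{|\xi_i|}&=-\tfrac12(\mathcal R^{-1}r_1)(\theta,\omega)\,\mathrm{Id},\\ \sum_i\mu_iL_i|\xi_i|&=0,&\sum_i\mu_iE_i&=-\frac{r_2(\theta)}{\operatorname{vol}S}\end{aligned}\tag{A.4}$$

*has an invertible coefficient matrix. Its solution gives $\dot P_1=r_1$ and $\dot G_e=r_2$.*

**Proof.** The system has $2(n+1)$ equations and unknowns. At $\theta=0$, $\varphi=0$, $e=0$, every $\Gamma_i$ is the identity, and the $i$-th column is

$$(1,\ Q_i,\ \lambda a_i,\ 2\lambda a_iQ_i).$$

After the rows are rescaled, these are the vectors $(1,a)\otimes(1,Q)$ with $a\in\{1,2\}$ and $Q\in\{Q^0,\dots,Q^n\}$. They form a basis. Invertibility persists nearby because $S$ is compact. The last assertion follows by substituting (A.4) in Lemma A.2. □

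The ball $D$ can be fixed using only $\varphi=0$ and $e=0$. So it does not depend on where the base of $\sigma$ is placed.

We now apply the Nash–Moser theorem in Hamilton's form [15, Part III, Theorem 1.1.3]:

> *Let $\Pi$ be a smooth tame map from an open subset of a tame Fréchet space into a tame Fréchet space. If its derivatives have a smooth tame family of right inverses, then $\Pi$ is locally surjective.*

Let $\mathcal Y$ be the space of pairs $(r_1,r_2)$ as in the proposition, with $r_1$ viewed as a function on $D\times S$ even in the second variable. Smooth functions vanishing to infinite order at the boundary of a compact manifold form a tame space [15, Part II, §1.3], and the even ones form a tame direct summand. So $\mathcal X$ and $\mathcal Y$ are tame.

Near the origin of $\mathcal X\times\mathbb R^2$, define

$$\Pi(\varphi,e)=\big(P_1[\sigma_\varphi]-P_1[\sigma],\ G_e[\sigma_\varphi]-G_e[\sigma],\ e\big).$$

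Extend $\varphi$ by zero. On a neighborhood of $D$, a change of variables gives

$$P_1[\sigma_\varphi]=\mathcal C\Big[\sum_i(|\xi_i|/J_i)\circ\Gamma_i^{-1}\Big].$$

So the differences defining $\Pi$ are smooth and vanish outside $D$, and $\Pi$ takes values in $\mathcal Y\times\mathbb R^2$.

The map $\Pi$ is built from nonlinear differential operators, composition and inversion of diffeomorphisms, integration over $S$, and $\mathcal C$. These operations are smooth tame, by [15, Part II, §§2.2–2.3] and (T2). The boundary of $D$ causes no difficulty. Indeed, $(\theta,u)\mapsto(\theta,\Gamma_i)$ is a fixed diffeomorphism composed with one which extends by the identity to the closed manifold $N\times S$.

To solve $D\Pi(\varphi,e)(h,\dot e)=(r_1,r_2,\dot e)$, first subtract $\partial_e(G_e[\sigma_\varphi]-G_e[\sigma])\,\dot e$ from $r_2$. Then solve (A.4) and apply (A.3). The resulting $h$ is linear in the data and vanishes to infinite order on $\partial D\times S$. Besides the operations above, this uses only $\mathcal R^{-1}$ and pointwise matrix inversion. It is therefore a smooth tame family of right inverses.

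Restrict $\Pi$ to a neighborhood of zero on which $\|\sigma_\varphi-\sigma\|_{C^2}\le1$. Its image contains a neighborhood of zero, which proves property 2 with $\sigma'=\sigma_\varphi$. □

## B Proof of Proposition 3.2

**Notation.** Fix $p\in\{1,2\}$. Let $\mathcal H$ be the set of $p$-th moments of regular horizons, and let $\overline{\mathcal H}$ be its closure in the uniform norm over $N$. By Section 3.1, both are convex cones invariant under diffeomorphisms with compact support in $V$. Moreover, $\overline{\mathcal H}$ is closed under integration of continuous compact families against positive measures.

Given $q\in V$, take a seed $\sigma$ at $q$, and identify the interior $O$ of its ball with $\mathbb R^m$.

**Lemma B.1** *$\overline{\mathcal H}$ contains a nonzero element supported over a compact subset of $O$.*

**Proof.** The moment $P=P_p[\sigma]$ is positive on nonzero vectors over $O$. Let $R_t$ be rotation by $t$ in the first two coordinates, and let $X$ be the vector field generating it. Choose smooth, radial, compactly supported functions $\tau\not\equiv0$ and $\zeta$, with $\zeta=1$ on $\operatorname{supp}\tau$. The twists

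$$\Phi_{s,t}(\theta)=R_{s\tau(\theta)+t\zeta(\theta)}\,\theta$$

are diffeomorphisms with compact support in $O$. Uniformly in $s$ and in $t\in[0,2\pi]$,

$$D\Phi_{s,t}\,w=s\,(d\tau\cdot w)\,X(\Phi_{s,t}\theta)+O(|w|).$$

So as $s\to\infty$, the functions $s^{-p}\int_0^{2\pi}\Phi_{s,t}^*P\,dt$ converge uniformly over $N$ to

$$T_0(\theta,w)=|d\tau\cdot w|^p\int_0^{2\pi}P\big(R_t\theta,X(R_t\theta)\big)\,dt,$$

extended by zero outside $O$. This is the required element. □

**Lemma B.2** *For every linear form $\ell$ and every nonnegative $\chi\in C_c(O)$, the function $\chi(\theta)\,|\ell\cdot w|^p$ belongs to $\overline{\mathcal H}$.*

**Proof.** On any compact set, an orientation-preserving affine map of $\mathbb R^m$ agrees with a compactly supported diffeomorphism. Hence $\overline{\mathcal H}$ contains all pullbacks of $T_0$ by such maps.

Put $\bar T(w)=\int T_0(\theta,w)\,d\theta$. If $\det A>0$, then as $s\downarrow0$,

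$$\frac{\det A}{s^m}\int\chi(x)\,T_0\big(A(\theta-x)/s,\ Aw\big)\,dx\longrightarrow\chi(\theta)\,\bar T(Aw)$$

uniformly. So the limit lies in $\overline{\mathcal H}$.

Choose $v$ with $\bar T(v)=1$. Since $m\ge2$, the matrix $v\ell^T$ is singular, and so it is a limit of matrices with positive determinant. Letting $A\to v\ell^T$ proves the lemma. □

Multiply $T_p$ by a nonnegative smooth cutoff which equals 1 near $K'$ and has compact support in $V$ and in the domain of $T_p$. Call the result $T$. By a partition of unity, $T$ is a finite sum of terms of the form

$$\int_S\rho(\theta,\omega)\,|\omega\cdot w|^p\,d\omega,$$

each with $\rho\ge0$ continuous and compactly supported over some chart $O$. For $p=2$, this holds because a positive definite form is a multiple of the mean of $(\omega\cdot w)^2$ over its own unit cosphere. Lemma B.2 now gives $T\in\overline{\mathcal H}$.

We upgrade the convergence by the familiar device of averaging over a transitive family of transformations.

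**Lemma B.3** *For every $j$, $T$ is a limit of elements of $\mathcal H$ in $C^j$ over $K'$.*

**Proof.** Choose finitely many vector fields $X_l$ with compact support in $V$ so that, near each point of $K'$, they include the fields $\partial_a$ and $\theta_b\partial_a$ of some chart. For a parameter vector $t=(t_l)$, let $\Phi_t$ be the time-one flow of $\sum t_lX_l$.

The lifts of the $X_l$ to $TN$ span the tangent space of $TN$ at every nonzero vector over $K'$. Hence $t\mapsto D\Phi_t(v)\in TN$ is a submersion for small $t$, uniformly for $v$ near the unit sphere bundle over $K'$.

For a smooth probability density $\nu$ supported near $t=0$, define

$$\mathcal A_\nu P=\int\Phi_t^*P\;\nu(t)\,dt .$$

A submersion pushes a smooth compactly supported density forward to a smooth density, smoothly in parameters. So $\mathcal A_\nu$ has a smooth kernel near the unit sphere bundle over $K'$. For every continuous $p$-homogeneous $P$, this gives

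$$\|\mathcal A_\nu P\|_{C^j(K')}\le C_{j,\nu}\,\|P\|_{C^0(N)}.$$

Since $T$ is smooth, we can first concentrate $\nu$ so that $\mathcal A_\nu T$ is close to $T$ in $C^j(K')$. Next choose $P\in\mathcal H$ so close to $T$ uniformly that $\mathcal A_\nu P$ is close to $\mathcal A_\nu T$ in $C^j(K')$.

Finally, $P$ is smooth over $V$, so $t\mapsto\Phi_t^*P$ is continuous into $C^j(K')$. The Riemann sums for $\mathcal A_\nu P$ therefore converge in $C^j(K')$, and they belong to $\mathcal H$. □

By Lemma B.3, choose regular horizons $\psi_1$ and $\psi_2$ with $P_1[\psi_1]$ close to $T_1$ and $P_2[\psi_2]$ close to $T_2$. Rescale them, keeping these two moments fixed, until $P_2[\psi_1]$ and $P_1[\psi_2]$ are as small as desired in $C^j(K')$. Their juxtaposition proves Proposition 3.2. □
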